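# Stretched-exponential escape probability of SGD for the cross-entropy loss in homogeneous networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Late in training with the cross-entropy loss, the noise of stochastic gradient descent (SGD) scales as the square of the loss. We derive the resulting escape law for discrete-time SGD on homogeneous semialgebraic networks, with a fixed learning rate, batches drawn with replacement, and no weight decay. The run starts with a positive normalized margin and a loss $L_0\to0$. For all but countably many positive thresholds, the probability that the normalized margin ever falls to the threshold is $\exp(-L_0^{-\beta+o(1)})$, where $\beta\in[1,\infty]$ solves a minimax problem over orders of training. This holds for plain SGD on smooth networks. It also holds for deep ReLU networks if gradients are evaluated with an arbitrarily small bounded random perturbation of the weights. The upper bound needs neither smoothness nor a perturbation. For a basin of attraction, cut off at a positive margin, we obtain upper and lower bounds whose exponents are the costs of touching and of crossing its boundary. Smooth networks always have $\beta>1$, and the Gaussian approximation of SGD can be wrong even on the scale of the double logarithm of a probability.

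## 1 Introduction

A common explanation of the success of SGD is that its noise drives the network out of bad minima. To make this explanation quantitative, one needs to know how likely an escape is and which feature of a minimum controls it.

Mori, Ziyin, Liu and Ueda [1] pointed out that the answer depends on how the noise varies with the loss $L$. For the mean-square loss they argued that the noise covariance is proportional to $L$. A random time change then gives a Langevin equation in the potential $\log L$, and an escape rate that is a power of the ratio between the losses at the saddle and at the minimum. They left two questions open. In their experiments with the cross-entropy loss, the noise strength became proportional to $L^2$ at small loss [1, Appendix D], and they asked what this implies. They also asked about the effect of non-Gaussian noise.

In this paper, we answer both questions for the late stage of training of homogeneous classifiers. We work with the SGD iteration itself. In this regime there is no constant escape rate, since with high probability SGD never leaves its valley. The object to compute is the probability that it ever does.

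The mechanism is as follows. A sample with loss $\ell$ must be drawn about $1/\ell$ times to move the network appreciably. If other samples have much larger losses, their appearances must be controlled throughout this period, and this has probability about $e^{-1/\ell}$. The obstacle on an escape route is therefore the *smallest* loss of a sample that has to be trained along it. The height of the loss barrier need not matter at all.

**Main contributions**: All results concern homogeneous semialgebraic networks without weight decay, started at a positive normalized margin, in the limit of small initial loss $L_0$.

- We prove the law $\exp(-L_0^{-\beta+o(1)})$ for the first passage of the normalized margin to a positive threshold, for all but countably many thresholds (Theorem 4.3). It covers plain SGD on smooth networks and slightly perturbed SGD on ReLU networks, with any depth and any number of classes. If $\beta<\infty$, an escape that does occur takes place at step $L_0^{-\beta+o(1)}$.
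- We prove corresponding upper and lower bounds for basins of attraction cut off at a positive margin. Minima may be degenerate and may form a continuum. The upper bound also holds for plain SGD on ReLU networks.
- For $C^2$ networks whose initial margins are not all equal, we show that the Gaussian approximation gives the wrong exponent for loss spikes. We also show that sampling by epochs makes escape impossible (Theorem 4.4).
- We compute the exponent for deep diagonal networks and for a saddle crossing. For logistic regression we find the sharp worst-case exponent of ever misclassifying a training sample (Section 5).

**Related works**: Escape rates of diffusion models of SGD are studied in [1, 2]. For the discrete iteration, Azizian et al. [3] obtain matching exponential bounds on hitting times. They let the learning rate tend to zero, and they assume a coercive loss and a positive definite noise covariance. Our learning rate is fixed, our minima lie at infinity, and our noise may be degenerate. Gess and Heydecker [4] apply large deviations to the loss spikes of the catapult phase.

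On separable data, constant-step SGD for a linear classifier converges to the max-margin direction [5]. For homogeneous networks, Lyu and Li [6] showed that gradient flow increases a smoothed normalized margin. Emmanouilidis et al. [7] bound exits from, and returns to, a low-loss region for large-step SGD with the cross-entropy loss. The closest work is that of Schechtman and Schreuder [8], who identify late SGD with an ascent flow for the margin. They work on the event that the normalized margin stays bounded away from zero. Our "free paths" are the solutions of their flow, and we estimate from both sides the probability that the margin is lost. Lock-in estimates in stochastic approximation [9] bound such probabilities from one side only. We know of no earlier matching bounds in this setting.

Our clock is a mini-batch version of the time change in [1]. The lower bounds borrow ideas from Moreau's catching-up algorithm [10] and from gradient sampling [11]. The view of sequential linear classification as a sequence of projections, which underlies Section 5.3, appears in [12].

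## 2 Background

### 2.1 Setup

We consider $N$ labeled samples $(x^{(\mu)},y^{(\mu)})$ and a network with parameters $\theta\in\mathbb R^P$ and one output $f_i(\theta,x)$ for each class $i$. The margins are
$$
q_{\mu i}(\theta)=f_{y^{(\mu)}}(\theta,x^{(\mu)})-f_i(\theta,x^{(\mu)})\quad(i\ne y^{(\mu)}),\qquad q_\mu=\min_i q_{\mu i},\qquad q=\min_\mu q_\mu .
$$
The cross-entropy loss is
$$
L=\frac1N\sum_{\mu=1}^N\ell_\mu,\qquad \ell_\mu=\log\Big(1+\sum_{i\neq y^{(\mu)}} e^{-q_{\mu i}}\Big).
$$
We write $\Omega=\{q>0\}$ and $\hat\theta=\theta/|\theta|$. The number $q(\hat\theta)$ is the *normalized margin*.

**Assumption 2.1** (homogeneous network). Each $f_i(\cdot,x^{(\mu)})$ is locally Lipschitz, semialgebraic, and positively homogeneous of the same degree $k\ge1$.

This includes fully connected and convolutional ReLU networks without biases. The iteration is
$$
\theta_{n+1}=\theta_n-\frac{\eta}{B}\sum_{\mu\in B_n}\nabla\ell_\mu(\theta_n+\zeta_n).\tag{1}
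$$
The batch $B_n$ is a list of $B$ uniform indices, $\zeta_n$ is uniform in the ball of fixed radius $\varrho\ge0$, and all these variables are independent. *Plain SGD is the case $\varrho=0$.* Where $q_{\mu i}$ is not differentiable, its gradient is replaced by any measurably chosen element of the Clarke subdifferential $\partial q_{\mu i}$.

The upper bound on the escape probability needs only Assumption 2.1. The lower bound also needs the following.

**Assumption 2.2** (smooth network or perturbed gradient). One of the following holds.

(a) The functions $q_{\mu i}$ have locally Lipschitz gradients on $\Omega$. Here $\varrho=0$ is allowed.

(b) We have $\varrho>0$ and $k>1$. The parameters split as $\theta=(\theta',(v_i)_i)$, and $f_i=\langle v_i,h(\theta',x)\rangle$. Each $h(\cdot,x^{(\mu)})$ is continuous and piecewise polynomial, with finitely many semialgebraic pieces.

Case (a) includes linear, monomial and squared-ReLU activations. Case (b) includes ReLU, leaky ReLU and max-pooling.

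We fix the network, the data, $\eta$, $B$ and $\varrho$, and take the limit
$$
|\theta_0|\to\infty,\qquad \hat\theta_0\to u_0,\qquad \gamma_0:=q(u_0)>0.\tag{2}
$$
Then $L_0=L(\theta_0)\to0$. The phrase "for small $L_0$" always refers to this limit.

### 2.2 Stochastic differential equation for SGD

The Gaussian approximation of plain SGD is
$$
d\theta_t=-\nabla L\,dt+\sqrt{\frac{\eta}{BN}}\sum_{\mu=1}^N(\nabla\ell_\mu-\nabla L)\,dW_t^\mu,\tag{3}
$$
where the $W^\mu$ are independent Brownian motions. Its diffusion matrix is $\eta\Sigma$, with $\Sigma$ the exact covariance of the mini-batch gradient. We use Eq. (3) only for comparison.

## 3 Dynamics of SGD

### 3.1 Structure of the SGD noise at small loss

Suppose that $|\theta|$ is large and $q(\hat\theta)$ is bounded away from zero. Homogeneity and Euler's identity give $|\nabla\ell_\mu|\asymp|\theta|^{k-1}\ell_\mu$ and $|\nabla L|\asymp|\theta|^{k-1}L$, while $|\theta|^k\asymp\log(1/L)$. Hence
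$$
\operatorname{Tr}\Sigma\le \frac CB\,L^2\,[\log(1/L)]^{2-2/k}.
$$
The reverse inequality holds, with another constant, if the normalized margin of some sample exceeds $q(\hat\theta)$ by a fixed amount. Indeed, the gradient of that sample is then negligible compared with $\nabla L$.

This is the $L^2$ scaling observed in [1]. After the time change of [1], the temperature in Eq. (3) is of order $L$ up to logarithms. That suggests an escape probability $\exp(-L_0^{-1+o(1)})$, which we will see is too large for smooth networks.

### 3.2 Margin landscape

Put $\Lambda=q(\theta_0)=\log(1/L_0)+O(1)$ and $w_n=\theta_n/\Lambda^{1/k}$. Then
$$
w_0\to w^*:=u_0/\gamma_0^{1/k},\qquad q(w^*)=1 .
$$
With $\tilde w_n=w_n+\zeta_n/\Lambda^{1/k}$, Eq. (1) becomes
$$
w_{n+1}=w_n+\sum_{\mu,i}a_{n,\mu i}\,g_{n,\mu i},\qquad g_{n,\mu i}\in\partial q_{\mu i}(\tilde w_n),\tag{4}
$$
$$
a_{n,\mu i}=\frac{\eta N_{n,\mu}}{B}\,\Lambda^{1-2/k}\,\frac{e^{-\Lambda q_{\mu i}(\tilde w_n)}}{1+\sum_{i'}e^{-\Lambda q_{\mu i'}(\tilde w_n)}},\tag{5}
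$$
where $N_{n,\mu}$ is the multiplicity of $\mu$ in $B_n$. Uniformly on compact subsets of $\Omega$,
$$
a_{n,\mu i}=\mathbf 1\{\mu\in B_n\}\;e^{-\Lambda[q_{\mu i}(w_n)+o(1)]}.\tag{6}
$$

We set $a_n=\sum_{\mu,i}a_{n,\mu i}$ and call $\sigma_n=\sum_{j<n}a_j$ the *clock*. It is asymptotically proportional to the accumulated mini-batch loss. Two kinds of motion appear on this clock.

**Definition 3.1** (forced and free paths). For $w\in\Omega$ and $s>0$, let
$$
F_s(w)=\operatorname{conv}\bigcup\big\{\partial q_{\mu i}(w):\ q_{\mu i}(w)=q_\mu(w)\le s\big\},\qquad F(w)=F_{q(w)}(w).
$$
A locally Lipschitz curve $\phi$ in $\Omega$ is a *forced path of level $s$* if $\phi'\in F_s(\phi)$ almost everywhere. It is a *free path* if $\phi'\in F(\phi)$ almost everywhere. A free path is *complete* if $|\phi|\to\infty$ along it.

A free path trains only the samples of smallest margin. A forced path may train the samples in any order, provided that the margin of the sample being trained is at most $s$. In the original variables, the loss of that sample is at least $L_0^{s+o(1)}$.

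## 4 Escape probability from valleys

Since the loss tends to zero along every ray in $\Omega$, the role of local minima is played by local maxima of the normalized margin.

**Definition 4.1** (valley). An open subset $D$ of the unit sphere is a *valley* if $\inf_Dq>0$ and there is a compact set $M\subset D$ with the following property: whenever a complete free path starts with direction in $D$, its direction stays in $D$ and approaches $M$.

Lemma B.1 shows that both of the following are valleys for every $\gamma>0$. They correspond to the first-passage problem and the basin problem considered in [1].

- The set $D_\gamma=\{u:\ |u|=1,\ q(u)>\gamma\}$.
- The set $\mathcal A_M\cap D_\gamma$. Here $M$ is a compact set of directions on which $q$ equals a constant $\gamma_M>\gamma$, and $q<\gamma_M$ on the rest of a neighborhood of $M$. The *basin* $\mathcal A_M$ consists of the directions in $\Omega$ from which every complete free path approaches $M$ in direction.

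**Definition 4.2** (escape levels). Let $D$ be a valley containing $u_0$. We define
$$
\beta_-(D)=\inf\{s:\text{ some forced path of level }s\text{ from }w^*\text{ reaches a direction outside }D\},\tag{7}
$$
with $\inf\emptyset=\infty$. We define $\beta_+(D)$ in the same way, with the closure $\overline D$ in place of $D$.

Thus one minimizes, over escape routes, the largest margin of a sample at the moment it is trained. Since $F_s$ is empty near $w^*$ for $s<1$, we have $1\le\beta_-\le\beta_+$.

**Theorem 4.3.** *Let $\theta_n$ follow Eq. (1) under Assumption 2.1, in the limit (2). Let $D$ be a valley containing $u_0$, and let $\tau=\inf\{n:\hat\theta_n\notin D\}$.*

*(i) For every $s<\beta_-(D)$ and small $L_0$,*
$$\mathbb P(\tau<\infty)\le\exp(-L_0^{-s}).$$

*(ii) Under Assumption 2.2, for every $s>\beta_+(D)$ and small $L_0$,*
$$\mathbb P(\tau<\infty)\ge\exp(-L_0^{-s}).$$

*(iii) Under Assumption 2.2, the following holds for $D=D_\gamma$ and all but countably many $\gamma\in(0,\gamma_0)$. The two levels have a common value $\beta\in[1,\infty]$, and*
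$$
\frac{\log\log[1/\mathbb P(\tau<\infty)]}{\log(1/L_0)}\longrightarrow\beta .\tag{8}
$$
*If $\beta<\infty$, then $\log\tau/\log(1/L_0)\to\beta$ in probability, conditionally on $\tau<\infty$.*

*(iv) Under Assumption 2.2(a), $\beta_-(D)>1$.*

*Proof.* See Appendix B. ∎

Let us describe some consequences. The levels do not depend on $\eta$ or $B$, and they do not change if samples are duplicated. Since $\beta_-\ge1$, every valley keeps plain SGD forever with probability at least $1-\exp(-L_0^{-1+o(1)})$. This includes valleys of ReLU networks whose margin is far from optimal. In particular, the critical effective dimension of [1] has no counterpart in this limit.

The next theorem shows that the law depends on how the batches are drawn, and not only on the mean and covariance of a step.

**Theorem 4.4.** *Let Assumption 2.1 hold, and take the limit (2).*

*(i) Replace the independent batches by any sequence of batches divided into epochs of at most $N$ steps, each of which contains every sample. Then $\tau=\infty$ for every valley $D\ni u_0$ and small $L_0$.*

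*(ii) Suppose that the $q_{\mu i}$ are $C^2$ on $\Omega$ and that the numbers $q_\mu(u_0)$ are not all equal. There is $b_0\in(0,1)$ such that for every $b\in(b_0,1)$ there is $s>1$ with*
$$
\mathbb P\Big(\sup_tL(\theta_t)\ge L_0^b\Big)\ge\exp\big(-L_0^{-1-o(1)}\big)\quad\text{for Eq. (3)},
$$
$$
\mathbb P\Big(\sup_nL(\theta_n)\ge L_0^b\Big)\le\exp\big(-L_0^{-s}\big)\quad\text{for plain SGD and small }L_0 .
$$

*Proof.* See Appendix C. ∎

The reason for (ii) is that Gaussian noise can give a sample a negative weight and thereby reverse the gradient flow. A mini-batch can do no more than leave the sample out.

## 5 Examples

The examples are binary problems, so there is one margin $q_\mu$ per sample. All of them satisfy Assumption 2.2(a), and the conclusions apply to plain SGD.

### 5.1 Deep diagonal network

A diagonal linear network of depth $k$, trained on $N\ge2$ coordinate vectors with positive labels, has $q_\mu=\prod_{l=1}^k\theta_{\mu l}$. Start from the max-margin point $w^*=(1,\dots,1)$.

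A forced path conserves each $w_{\mu l}^2-w_{\mu l'}^2$, so $w_{\mu l}=t_\mu$ for all $l$. Training sample $\mu$ increases $t_\mu$ and changes nothing else. The set reachable at level $s\geq 1$ is therefore $\{1\le t_\mu\le s^{1/k}\}$. On this set,
$$
\frac{q(\hat w)}{\gamma_0}=\left[\frac{N\min_\mu t_\mu^2}{\sum_\mu t_\mu^2}\right]^{k/2}
$$
is smallest when one $t_\mu$ equals $1$ and the others equal $s^{1/k}$. Hence, for every $\gamma\in(0,\gamma_0)$,
$$
\beta_\pm(D_\gamma)=\left[\frac{N(\gamma_0/\gamma)^{2/k}-1}{N-1}\right]^{k/2}.
$$
As in [1], a ratio controls the escape, and more active directions make it easier. Here the ratio is one of margins, and it appears in the second exponent: $\beta$ decreases to $\gamma_0/\gamma$ as $N\to\infty$.

### 5.2 Crossing a saddle

Consider a quadratic model with $\theta=(X,Y)$ and two samples,
$$
q_1=X^2,\qquad q_2=\frac{1-r}{4}(3Y-X)^2+\frac r2(X^2+Y^2),\qquad 0<r\le0.9 .
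$$
As the polar angle increases from the ray $X=3Y$ to the ray $X=0$, the normalized margin rises from $r/2$ to $1/2$ and then falls to $0$. Its maximum on this arc is at $w^*=(1,1)$, and the open arc is the basin of this maximum. The ray $X=3Y$ is the saddle, so $r$ is the ratio of the saddle margin to the local maximum.

Let $D$ be the basin cut off at a sufficiently small $\gamma>0$. Inside $D$, training sample 1 decreases the angle and training sample 2 increases it. Neither decreases $Y$ or $3X+Y$.

To reach the saddle, sample 1 must be trained arbitrarily close to the ray $X=3Y$. On that ray $q_1=9Y^2\ge9$. Conversely, training only sample 1 keeps $Y=1$ and crosses the ray at every level above $9$.

To reach the other end, sample 2 must be trained near the ray $X=0$. On that ray $Y\ge4$, so $q_2\ge36-28r>9$. Therefore $\beta_\pm(D)=9$ and
$$
\mathbb P(\tau<\infty)=\exp\big(-L_0^{-9+o(1)}\big)\qquad\text{for every }r\in(0,0.9].
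$$
The exponent is the same whether the saddle keeps ninety percent of the margin or almost none of it.

### 5.3 Logistic regression

Let $q_\mu=\langle x_\mu,\theta\rangle$ with $|x_\mu|\le1$, where the labels have been absorbed into the inputs.

**Proposition 5.1.** *Write $\gamma_0=\sin\alpha$, suppose that $0<\alpha<\pi/4$, and put $\beta_0=1/(1-\tan\alpha)$. Let $E$ be the event that plain SGD ever misclassifies a training sample.*

*(i) For every such dataset and every $s<\beta_0$, we have $\mathbb P(E)\le\exp(-L_0^{-s})$ for small $L_0$.*

*(ii) For every $s>\beta_0$ there is a dataset in $\mathbb R^3$, with max-margin direction $u_0$ and margin $\gamma_0$, for which $\mathbb P(E)\ge\exp(-L_0^{-s})$ for small $L_0$.*

*Proof.* See Appendix D. ∎

## 6 Conclusion

We have studied escape in the late stage of cross-entropy training of homogeneous networks. Under Assumptions 2.1 and 2.2, and outside a countable set of thresholds, the probability of ever falling to a given margin obeys Eq. (8). Its exponent is set by the best-fitted sample that must be trained on the way out. Once the loss is small, noise-driven escape is thus far too rare to select among valleys.

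Three questions remain open. For plain SGD on ReLU networks we prove only the upper bound, and we do not know when it is sharp. For a general basin we do not show that $\beta_-=\beta_+$, since the cheapest routes might touch the boundary without crossing it. Finally, we do not treat limits in which the network or the dataset grows as the loss decreases.

## References

[1] T. Mori, L. Ziyin, K. Liu, and M. Ueda, Power-law escape rate of SGD, arXiv:2105.09557 (2021).

[2] Z. Xie, I. Sato, and M. Sugiyama, A diffusion theory for deep learning dynamics: Stochastic gradient descent exponentially favors flat minima, ICLR (2021).

[3] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations, arXiv:2503.16398 (2025).

[4] B. Gess and D. Heydecker, Large spikes in stochastic gradient descent: A large-deviations view, arXiv:2603.10079 (2026).

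[5] M. S. Nacson, N. Srebro, and D. Soudry, Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate, arXiv:1806.01796 (2018).

[6] K. Lyu and J. Li, Gradient descent maximizes the margin of homogeneous neural networks, arXiv:1906.05890 (2019).

[7] K. Emmanouilidis, L. MacDonald, S. Tarmoun, and R. Vidal, Convergence of large-stepsize SGD for the cross-entropy loss via stochastic Lyapunov stability, arXiv:2606.30930 (2026).

[8] S. Schechtman and N. Schreuder, The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks, arXiv:2502.05668 (2025).

[9] V. S. Borkar, On the lock-in probability of stochastic approximation, Combinatorics, Probability and Computing **11** (2002).

[10] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, Journal of Differential Equations **26** (1977).

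[11] J. V. Burke, A. S. Lewis, and M. L. Overton, A robust gradient sampling algorithm for nonsmooth, nonconvex optimization, SIAM Journal on Optimization **15** (2005).

[12] I. Evron et al., Continual learning in linear classification on separable data, ICML (2023).

[13] F. H. Clarke, *Optimization and Nonsmooth Analysis* (Wiley, 1983).

[14] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, Stochastic subgradient method converges on tame functions, Foundations of Computational Mathematics **20** (2020).

[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998).

[16] J.-P. Aubin and A. Cellina, *Differential Inclusions* (Springer, 1984).

## Appendix A. List of standard facts

- **(F1)** The Clarke subdifferential of a locally Lipschitz function is upper semicontinuous and has nonempty compact convex values. It is the convex hull of the limits of gradients taken outside any given null set [13]. Consequently $\langle g,w\rangle=k\,q_{\mu i}(w)$ for all $g\in\partial q_{\mu i}(w)$.
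- **(F2)** Let $p$ be locally Lipschitz and semialgebraic, and let $\phi$ be absolutely continuous. At almost every time, $(p\circ\phi)'=\langle g,\phi'\rangle$ for all $g\in\partial p(\phi)$ [14, Theorem 5.8].
- **(F3)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set has finitely many components, and any two points of a component are joined in it by a semialgebraic arc. Such arcs are absolutely continuous. A positive semialgebraic function of $r>0$ is bounded below by a power of $r$ for small $r$ [15].
- **(F4)** An upper semicontinuous differential inclusion with nonempty compact convex values has local solutions. Locally uniform limits of solutions are solutions [16].

The constants $c,C>0$ below may change from line to line. They never depend on $\Lambda$ or on the batches.

## Appendix B. Proof of Theorem 4.3

### B.1 Free paths and valleys

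Along an absolutely continuous curve in $\Omega$, the derivatives of $q$ and $q_{\mu i}$ agree almost everywhere on the set where the two functions agree. By (F2), almost everywhere,
$$
(q\circ\phi)'=\langle g,\phi'\rangle\qquad\text{for all }g\in F(\phi).\tag{9}
$$
For a free path, Eq. (9) and (F1) give, as in [6, 8],
$$
(|\phi|^2)'=2k\,q(\phi),\qquad (q\circ\phi)'=|\phi'|^2>0,\qquad
\frac{d\log q(\hat\phi)}{d\log|\phi|}=\frac{|\phi|^2|\phi'_\perp|^2}{k\,q(\phi)^2}.\tag{10}
$$
Here $\phi'_\perp$ is the component of $\phi'$ orthogonal to $\phi$. The map $F$ is upper semicontinuous, so (F4) and Eq. (10) show that every free path extends to a complete one.

Call a unit vector $u\in\Omega$ *critical* if $F(u)$ contains a multiple of $u$, and then call $q(u)$ a *critical value*. The critical set is semialgebraic. By Eq. (9), $q$ is constant along every semialgebraic arc in this set. By (F3) there are finitely many critical values.

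**Lemma B.1.** *The sets $D_\gamma$ and $\mathcal A_M\cap D_\gamma$ are valleys.*

*Proof.* Along a complete free path, $q(\hat\phi)$ is nondecreasing and has a limit. This limit is a critical value. Otherwise $\hat\phi$ would eventually stay in a compact set without critical points. On such a set the last expression in Eq. (10) is bounded below by a positive constant, so $q(\hat\phi)$ would be unbounded.

If $D_\gamma$ is nonempty, it is therefore a valley with attracting set $\{u:q(u)\ge\gamma'\}$, where $\gamma'$ is the least critical value above $\gamma$.

Next take an open neighborhood $O$ of $M$ with $q<\gamma_M$ on $\overline O\setminus M$. Choose $\gamma''\in(0,\gamma_M)$ above all values of $q$ on $\partial O$ and above all critical values smaller than $\gamma_M$. Free paths starting in $O'=O\cap D_{\gamma''}$ stay in $O'$ and approach $M$. Thus $u\in\mathcal A_M$ exactly when every complete free path from $u$ enters $O'$. By (F4), a limit of complete free paths that avoid $O'$ is a complete free path that avoids $O'$, so $\mathcal A_M$ is open. It is invariant because free paths can be concatenated. ∎

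### B.2 Limits of SGD trajectories

On a compact set $K\subset\Omega$, Eq. (4) and (F1) give $|w_{n+1}|^2\ge|w_n|^2+c\,a_n$ for large $\Lambda$. Therefore
$$
\sum a_n\le C_K\quad\text{over any consecutive steps spent in }K.\tag{11}
$$
The same computation in the original variables gives
$$
|\theta_{n+1}|^2\ge|\theta_n|^2+e^{-C|\theta_n|^k}\qquad(n<\tau).
$$
So the norm increases until $\tau$, it tends to infinity if $\tau=\infty$, and
$$
\log(n+2)\le C|\theta_n|^k\qquad(n\le\tau).\tag{12}
$$

A *window* is a set of $m$ consecutive steps. It is *balanced* if every sample occurs in at least $m/(2N)$ of its batches.

The next lemma is deterministic. It uses only Eqs. (4), (6) and (11), so it holds for any scale $\Lambda\to\infty$, not only for $\Lambda=q(\theta_0)$.

**Lemma B.2.** *Take a sequence of pieces of trajectories $(w_n)$ with $\Lambda\to\infty$, all lying in one compact subset of $\Omega$. Interpolate them linearly in the clock. Along a subsequence, their clock lengths converge and they converge uniformly to a Lipschitz curve $\phi$.*

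*(a) If each piece has at most $e^{s\Lambda}$ steps, then $\phi$ is a forced path of level $s$.*

*(b) Suppose that the steps are partitioned into windows, and that every window meeting the piece is balanced and has at most $e^{s\Lambda}$ steps. Then $\phi'\in F(\phi)$ almost everywhere on $\{q(\phi)>s\}$.*

*Proof.* The interpolated curves have bounded speed, and by Eq. (11) they have bounded clock length. The Arzelà–Ascoli theorem gives $\phi$. By Eq. (6), $\max_na_n\to0$.

Fix an interior time $\sigma$ at which $\phi$ is differentiable, and put $z=\phi(\sigma)$. In case (a), call a pair $(\mu,i)$ *allowed* if $q_{\mu i}(z)=q_\mu(z)\le s$. In case (b), assume $q(z)>s$ and call the pair allowed if $q_{\mu i}(z)=q(z)$. We claim that on a short clock interval $I$ around $\sigma$, the total weight $\sum a_{n,\mu i}$ of the other pairs tends to zero.

Consider case (a). If $q_{\mu i}(z)>q_\mu(z)$, then $a_{n,\mu i}=o(a_n)$ on $I$ by Eq. (6). If $q_\mu(z)>s$, then $a_{n,\mu i}\le e^{-(s+\delta)\Lambda}$ on $I$ for some $\delta>0$, and there are at most $e^{s\Lambda}$ steps. This proves the claim.

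In case (b), choose $\delta>0$ small, and then a short interval $I'$ containing $I$ in its interior. On $I'$ we have $a_n\le e^{-(s+\delta)\Lambda}$, so every window meeting $I$ lies within $I'$ for large $\Lambda$. Consider such a window, with $m$ steps. A sample attaining $q(z)$ contributes weight at least $\frac m{2N}e^{-(q(z)+\delta)\Lambda}$. A pair that is not allowed contributes at most $m\,e^{-(q(z)+2\delta)\Lambda}$. Summing over windows and using Eq. (11) proves the claim.

It follows that the difference quotient of $\phi$ over $I$ lies in the closed convex hull of the sets $\partial q_{\mu i}(y)$, where $(\mu,i)$ is allowed and $|y-z|\le C|I|$. Let $I$ shrink to $\sigma$ and use upper semicontinuity. ∎

### B.3 Upper bound

Fix $s_1>0$. Partition all steps into successive windows of lengths
$$
m_j=\lceil e^{s_1\Lambda}\log(j+1)\rceil,\qquad j=1,2,\dots
$$
Let $G$ be the event that all of them are balanced. Chernoff's bound, applied to the first index of each batch, gives
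$$
\mathbb P(G^c)\le N\sum_{j\ge1}e^{-m_j/(8N)}\le\exp(-c\,e^{s_1\Lambda}).\tag{13}
$$

**Lemma B.3.** *Let $s_1<s_2<s$. For large $\Lambda$, on the event $G\cap\{\tau>e^{s\Lambda}\}$, there is $n\le e^{s\Lambda}$ with $q(w_n)\ge s_2$.*

*Proof.* Suppose not. The iterates up to step $e^{s\Lambda}$ then satisfy $|w_n|\ge|w_0|$, $\hat w_n\in D$ and $q(w_n)<s_2$. They lie in a fixed compact subset of $\Omega$, so their total clock length is at most $C$.

Fix $\delta>0$. At most $C/\delta$ windows have clock length above $\delta$, and each window has at most $e^{(s_1+o(1))\Lambda}$ steps. The remaining complete windows therefore contain at least half of the steps. In each of them, a sample that attains $q$ at the first step has margin at most $s_2+C\delta$ throughout. By balance and Eq. (6), the total clock length is at least
$$
\frac1{4N}\,e^{(s-s_2-C\delta-o(1))\Lambda}.
$$
For small $\delta$ this diverges, a contradiction. ∎

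**Lemma B.4.** *Let $s_1<s_2$ and let $K\subset D$ be compact. For large $\Lambda$, the following holds on $G$: if some $n<\tau$ satisfies $\hat\theta_n\in K$ and $q(\theta_n)\ge s_2\Lambda$, then $\tau=\infty$.*

*Proof.* Enlarge $K$ so that its interior contains the attracting set $M$. Call a step $n<\tau$ *good* if it has the two stated properties. It suffices to show that, for large $\Lambda$, every good step is followed by a later good step.

Suppose this fails for a sequence of trajectories and good steps $n$, with $\Lambda\to\infty$. Rescale with $\Lambda'=q(\theta_n)\ge s_2\Lambda$. For a large constant $A$, follow the trajectory from step $n$ until it leaves $D$ or its rescaled norm reaches $A$. These pieces lie in a compact subset of $\Omega$.

Fix $s'\in(s_1/s_2,1)$. By Eq. (12), each window meeting a piece has at most $C_A\Lambda'e^{s_1\Lambda}\le e^{s'\Lambda'}$ steps. By Lemma B.2(b), a subsequential limit $\phi$ is free as long as $q(\phi)>s'$. It starts with $q=1$, and $q$ increases along free paths. So $\phi$ is free throughout, and its direction stays in $D$. It therefore ends at norm $A$.

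Letting $A\to\infty$ along a diagonal subsequence gives a complete free path. At some positive time its direction is in the interior of $K$, and $q(\phi)>1$ there. The approximating trajectories then have a later good step, a contradiction. ∎

*Proof of Theorem 4.3(i).* Take $0<s_1<s_2<s<\beta_-(D)$. We first show that there is a compact $K\subset D$ such that, for large $\Lambda$ and for all batches and perturbations,
$$
\hat\theta_n\in K\qquad\text{for all }n\le e^{s\Lambda}.\tag{14}
$$
Otherwise there is a sequence of trajectories whose directions come within $o(1)$ of the complement of $D$ in $e^{s\Lambda}$ steps. Choose $A$ with $A^k\inf_Dq>\max(s,1)$. Stop each trajectory when it first comes that close to the complement, or when $|w_n|\ge A$.

Lemma B.2(a) gives a forced path of level $s$ from $w^*$, with directions in $\overline D$. Such a path satisfies $q\le\max(s,1)$, so it does not reach norm $A$. It therefore ends with direction in $\partial D$, which contradicts $s<\beta_-(D)$.

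By Eq. (14) and Lemmas B.3 and B.4, $\tau=\infty$ on $G$. Now apply Eq. (13). Since $s_1$ can be arbitrarily close to $\beta_-(D)$ and $e^\Lambda\asymp1/L_0$, part (i) follows. ∎

### B.4 Lower bound for smooth networks

Let $s>\beta_+(D)$. Take a forced path $\phi:[0,T]\to\Omega$ of level $s$ from $w^*$ whose final direction lies outside $\overline D$. We show that SGD comes within any prescribed distance of $\phi(T)$ with probability at least $\exp(-e^{(s+o(1))\Lambda})$. As $s$ is arbitrary, this proves (ii).

Assume 2.2(a), and let $K\subset\Omega$ be a compact neighborhood of the path. For $y,z\in K$,
$$
\langle\nabla q_{\mu i}(y),y-z\rangle\le q_{\mu i}(y)-q_{\mu i}(z)+C|y-z|^2.\tag{15}
$$
For nearby points this is Taylor's formula, and for the others it follows from boundedness.

Let $\delta=T/J$ for a large integer $J$, and put $\phi_j=\phi(j\delta)$. We prescribe the batches in stages $j=0,\dots,J$. In stage $j$, as long as some sample $\mu$ satisfies
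$$
q_\mu(w_n)<\min\{q_\mu(\phi_j),s\},\tag{16}
$$
we use the batch made of $B$ copies of the first such sample. When there is none, the next stage begins. We track $\mathcal E=|w_n-\phi_j|^2+\delta$ while the iterates remain in $K$. The constants below do not depend on $\delta$.

*Within a stage.* By Eq. (6), the weights $a_{n,\mu i}/a_n$ concentrate on classes with $q_{\mu i}(w_n)\le q_\mu(w_n)+o(1)$. Equations (15) and (16) then give
$$
\langle w_{n+1}-w_n,\,w_n-\phi_j\rangle\le a_n\big(C|w_n-\phi_j|^2+o(1)\big).
$$
Also $|w_{n+1}-w_n|^2=o(a_n)$. So for large $\Lambda$ a step multiplies $\mathcal E$ by at most $1+Ca_n$.

*Between stages.* Let $w$ be the iterate at the end of stage $j$, and let $\sigma\in[j\delta,(j+1)\delta]$. Since Eq. (16) now fails for all samples, every pair contributing to $F_s(\phi(\sigma))$ satisfies
$$
q_{\mu i}(\phi(\sigma))\le\min\{q_\mu(\phi_j),s\}+C\delta\le q_{\mu i}(w)+C\delta .
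$$
By Eq. (15), $\frac{d}{d\sigma}|\phi(\sigma)-w|^2\le C(\delta+|\phi(\sigma)-w|^2)$. So replacing $\phi_j$ by $\phi_{j+1}$ multiplies $\mathcal E$ by at most $e^{C\delta}$.

Combining these bounds with Eq. (11), we obtain
$$
\mathcal E\le(\delta+o(1))\,e^{C(C_K+T)} .
$$
For small $\delta$, the iterates never leave $K$. By Eqs. (6) and (16), each step has $a_n\ge e^{-(s+o(1))\Lambda}$. By Eq. (11), all stages are finished within $e^{(s+o(1))\Lambda}$ steps, at distance $O(\sqrt\delta)$ from $\phi(T)$. Each prescribed batch has conditional probability $N^{-B}$. This proves (ii) under Assumption 2.2(a).

*Proof of (iv).* Take a small closed ball around $w^*$ whose directions lie in $D$. By (F1), a forced path spends a bounded time in this ball. If the path has level $s\ge1$, Eq. (15) gives
$$
\tfrac12\big(|\phi-w^*|^2\big)'\le s-1+C|\phi-w^*|^2 .
$$
Gronwall's inequality yields $|\phi-w^*|^2\le C(s-1)$. For $s$ close to $1$ the path cannot leave the ball, so $\beta_-(D)>1$. ∎

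### B.5 Lower bound for piecewise polynomial networks

Now assume 2.2(b), and take $\phi$ as above. Inequality (15) may fail at a kink. We instead use the perturbation $\zeta_n$ to select the gradient.

Choose finitely many open semialgebraic sets $U$ in the space of $\theta'$, with dense union, on each of which all $h(\cdot,x^{(\mu)})$ are polynomial. Let $p^U_{\mu i}$ be the polynomial that equals $q_{\mu i}$ when $\theta'\in U$. Write $z'$ for the $\theta'$-component of a point $z$. By (F1),
$$
\partial q_{\mu i}(z)=\operatorname{conv}\{\nabla p^U_{\mu i}(z):\ z'\in\overline U\}.
$$

Fix $b\in(1/k,1)$ and put $\delta=\Lambda^{-b}$. Divide $[0,T]$ into $\lceil T/\delta\rceil$ equal intervals. On each interval $I$, the inclusion $\phi'\in F_s(\phi)$ shows that the increment of $\phi$ is
$$
\sum_{(\mu,i,U)}m_{\mu iU}\,\nabla p^U_{\mu i}(z_{\mu iU})+O(\delta|I|),\qquad m_{\mu iU}>0,\quad\sum m_{\mu iU}=|I| .\tag{17}
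$$
The sum runs over a subset of the triples. Each of its points $z=z_{\mu iU}$ lies in $\phi(I)$ and satisfies $z'\in\overline U$ and $q_{\mu i}(z)=q_\mu(z)\le s$.

*A target ball for each term.* Let $\mathbf h=h(z',x^{(\mu)})$. Since $q_\mu(z)\ge c$, we have $|\mathbf h|\ge c$. Starting from $z$, move $v_i$ by $\delta\,\mathbf h/|\mathbf h|$. This lowers $q_{\mu i}$ by at least $c\delta$ and leaves the other margins of sample $\mu$ unchanged.

Next move $z'$ by at most $\delta^2$ to a point at distance at least $\delta^p$ from the complement of $U$. An exponent $p\ge2$ that works for all $z$ exists by (F3), because the function
$$
r\mapsto\min_{z'\in\overline U,\ |z'|\le C}\ \max_{|y-z'|\le r}\ \min\{1,\operatorname{dist}(y,U^c)\}
$$
is semialgebraic, and it is positive by compactness.

Let $\mathcal Y$ be the open ball of radius $\delta^p$ around the resulting point. On $\mathcal Y$ we have $q_{\mu i}=p^U_{\mu i}$, and $q_{\mu i'}\ge q_{\mu i}+c\delta$ for all $i'\ne i$.

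Suppose that the batch consists only of $\mu$ and that $\tilde w_n\in\mathcal Y$. By Eq. (5), the other classes have relative weight at most $Ce^{-c\Lambda\delta}=O(\delta)$, since $b<1$. Hence
$$
w_{n+1}-w_n=a_n\big[\nabla p^U_{\mu i}(z)+O(\delta)\big],\qquad e^{-(s+o(1))\Lambda}\le a_n\le e^{-c\Lambda}.
$$

*Following the path.* Go through the intervals in order. For each term of Eq. (17), prescribe such steps until their total weight first exceeds $m_{\mu iU}$. The overshoots sum to $O(e^{-c\Lambda}/\delta)$ and the other errors sum to $O(\delta)$. So $w_n$ stays within $C\delta$ of $\phi(I)$ while the interval $I$ is processed, and it ends within $C\delta$ of $\phi(T)$. The number of steps is at most $e^{(s+o(1))\Lambda}$.

Since $b>1/k$, the ball $\mathcal Y$ lies inside the ball of radius $\varrho\Lambda^{-1/k}$ around $w_n$, on which $\tilde w_n$ is uniform. Each prescribed step therefore has conditional probability at least $N^{-B}\Lambda^{-C}$. The whole sequence has probability at least $\exp(-e^{(s+o(1))\Lambda})$. This completes the proof of (ii). ∎

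### B.6 Exact exponent and time of escape

For $0<\gamma'<\gamma<\gamma_0$ we have $\overline{D_\gamma}\subset D_{\gamma'}$, and hence
$$
\beta_-(D_\gamma)\le\beta_+(D_\gamma)\le\beta_-(D_{\gamma'}).
$$
So the two levels agree at every continuity point of the monotone function $\gamma\mapsto\beta_-(D_\gamma)\in[1,\infty]$. At such a point, Eq. (8) follows from (i) and (ii).

Suppose in addition that $\gamma$ is not a critical value and that $\beta<\infty$. Equation (14) gives $\tau>e^{s\Lambda}$ for every $s<\beta$ and large $\Lambda$.

For the opposite bound, take $\beta<s_1<s_2<s_3<s$. We claim that for large $\Lambda$, on $G$, the inequality $\tau>e^{s\Lambda}$ implies $\tau=\infty$. Suppose there is a sequence of counterexamples. By Lemma B.3, there is a first step $n\le e^{s\Lambda}$ with $q(w_n)\ge s_3$. Consider the piece that ends at $n$ and starts at the last earlier step with $q\le s_2$. Such a step exists because $q(w_0)=1$.

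By Lemma B.2(b), a subsequence of these pieces converges to a free path from $q=s_2$ to $q=s_3$, along which $q(\hat\phi)\ge\gamma$. If this path ended with $q(\hat\phi)=\gamma$, Eq. (10) would force $\phi'_\perp=0$ almost everywhere, and $\gamma$ would be a critical value. So it ends in $D_\gamma$. Along the subsequence, $\hat\theta_n$ eventually lies in a fixed compact subset of $D_\gamma$. Lemma B.4 then gives $\tau=\infty$, a contradiction.

By the claim, Eq. (13) and part (ii),
$$
\mathbb P(e^{s\Lambda}<\tau<\infty)\le\exp(-c\,e^{s_1\Lambda})=o\big(\mathbb P(\tau<\infty)\big).
$$
This proves (iii). ∎

## Appendix C. Proof of Theorem 4.4

(i) Take $0<s_1<s_2<1$. For large $\Lambda$, a window of $m_j$ steps contains at least $m_j/(2N)$ complete epochs, so $G$ holds. The proof of Lemma B.4 is deterministic, and the lemma applies at $n=0$.

(ii) Consider SGD first. Let $b\in(0,1)$ and choose $\gamma\in(b\gamma_0,\gamma_0)$. If SGD never leaves $D_\gamma$, its norm increases, so for all $n$
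$$
q(\theta_n)\ge\gamma|\theta_0|^k=(\gamma/\gamma_0+o(1))\Lambda .
$$
Then $\sup_nL(\theta_n)<L_0^b$ for small $L_0$. The claimed bound follows from Theorem 4.3(i) and (iv).

For Eq. (3), put
$$
w=\frac{\theta}{\Lambda^{1/k}},\qquad V(w)=\frac{\log L(\theta)}{\Lambda},\qquad e_\mu=\frac{\nabla\ell_\mu(\theta)}{\Lambda^{1-1/k}L(\theta)},\qquad \mathcal T=\frac{\eta\Lambda^{1-2/k}L(\theta)}{BN}.
$$
After the time change $d\sigma=\Lambda^{1-2/k}L\,dt$, the equation reads
$$
dw=-\nabla V\,d\sigma+\sqrt{\mathcal T}\sum_\mu(e_\mu-\nabla V)\,d\tilde W^\mu ,
$$
with independent Brownian motions $\tilde W^\mu$.

Choose a sample $\nu$ with $q_\nu(w^*)>1$. Uniformly on a small ball $O$ around $w^*$,
$$
e_\mu=O(1),\qquad e_\nu=o(1),\qquad c_1\le|\nabla V|\le C,\qquad|\nabla^2V|\le C\Lambda,\qquad\mathcal T\le e^{-c\Lambda}.
$$
The lower bound $c_1>0$ follows from Euler's identity.

Fix a small $\sigma_1>0$. Stop the process at time $\sigma_1$, on leaving $O$, or when $V$ falls to $V(w_0)-1/\Lambda$, whichever comes first. Until then $\mathcal T\ge\mathcal T(w_0)/e$.

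By Girsanov's theorem there is a law $\mathbb Q$ under which $\tilde W^\nu$ has drift $-2/\sqrt{\mathcal T}$ up to this stopping time. Its relative entropy satisfies
$$
H(\mathbb Q\,|\,\mathbb P)\le\frac{2e\,\sigma_1}{\mathcal T(w_0)}=L_0^{-1+o(1)} .
$$
Under $\mathbb Q$, the drift of $w$ is $\nabla V-2e_\nu$. By Itô's formula, the drift of $V$ is at least $c_1^2/2$ for large $\Lambda$. The martingale parts of $w$ and $V$ have quadratic variation at most $Ce^{-c\Lambda}$, so their suprema are $o(1/\Lambda)$ in probability.

Let $A$ be the event that the process runs until $\sigma_1$ and ends with $V\ge V(w_0)+c_1^2\sigma_1/3$. If $\sigma_1$ is small compared with the radius of $O$, then $\mathbb Q(A)\to1$. The entropy inequality gives
$$
\log\frac1{\mathbb P(A)}\le\frac{H(\mathbb Q\,|\,\mathbb P)+\log2}{\mathbb Q(A)}\le L_0^{-1-o(1)} .
$$
For every $b>b_0:=1-c_1^2\sigma_1/3$ and small $L_0$, the loss exceeds $L_0^b$ on $A$. ∎

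## Appendix D. Proof of Proposition 5.1

For $s>1$ put $z=sw^*$ and $r=(s-1)\cot\alpha$. Recall that $w^*=u_0/\sin\alpha$.

(i) Let $\phi$ be a forced path of level $s$ from $w^*$. A sample being trained satisfies $\langle x_\mu,\phi\rangle\le s\le\langle x_\mu,z\rangle$. Hence $|\phi-z|$ is nonincreasing.

Every $x_\mu$ makes an angle of at most $\pi/2-\alpha$ with $u_0$. So $\phi$ stays in the circular cone with apex $w^*$, axis $u_0$ and this half-angle. The closed ball with center $z$ and radius $r$ is inscribed in that cone. The path cannot leave the convex hull of $w^*$ and the ball without meeting the ball, and once it meets the ball it stays there. So it remains in this compact convex hull, on which
$$
q\ge\min\{1,\ s-r\}.
$$
The right-hand side is positive when $s<\beta_0$. Thus $\beta_-(D_\gamma)\ge s$ for small $\gamma>0$. A misclassification requires leaving $D_\gamma$, and $s<\beta_0$ is arbitrary, so Theorem 4.3(i) gives the claim.

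(ii) Let $s>\beta_0$, so that $s-r<0$. Suppose first that every point of the circle
$$
\mathcal C=\{x\in\mathbb R^3:\ |x|=1,\ \langle x,u_0\rangle=\sin\alpha\}
$$
is available as a sample. Write $e=\phi-z$, and let $\vartheta$ be the angle between $e$ and $-u_0$.

Train one sample until its margin equals $s$. A direct computation shows that then $|e|=r$ and $\vartheta=\alpha$.

For $\alpha\le\vartheta\le\pi/2-\alpha$ there is a point $x(e)\in\mathcal C$ orthogonal to $e$, and it can be chosen continuously. Its margin is exactly $s$. Follow $e'=x(e)$. This keeps $|e|=r$ and increases $\langle e,u_0\rangle$ at the constant rate $\sin\alpha$. After a finite time $\vartheta=\pi/2-\alpha$, which means that $e=-rx$ for some $x\in\mathcal C$. The margin of this $x$ is $s-r<0$.

Now take as data $N$ equally spaced points of $\mathcal C$. Their max-margin direction is $u_0$, with margin $\sin\alpha$. Discretize time and replace each velocity by a nearest data point. Given $\varepsilon>0$, for large $N$ and a fine discretization we obtain a polygonal path from $w^*$ with three properties: each edge is directed along one $x_\mu$; on that edge $q_\mu\le s+\varepsilon$; and some sample has negative margin at the endpoint.

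SGD follows each edge if it repeatedly draws the batch consisting only of that sample. By Eq. (5) with $k=1$, every such step has length between $e^{-(s+\varepsilon+o(1))\Lambda}$ and $\eta/\Lambda$. So SGD comes within $o(1)$ of the endpoint after at most $e^{(s+\varepsilon+o(1))\Lambda}$ prescribed batches, each of probability $N^{-B}$. Since $s>\beta_0$ and $\varepsilon>0$ are arbitrary, the claim follows. ∎
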